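\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\divg}{div}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\mathcal L_a}
\newcommand{\muT}{\bar\mu_T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\tv}{\tilde v}

\title[No dimension-free space-time Cheeger inequality]{No Dimension-Free Space-Time Cheeger Inequality for Underdamped Langevin Dynamics: Sharp Exponents and Dimension Dependence}
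\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The space-time logarithmic Sobolev inequality of Li and Lu controls a kinetic path by the $L^2$ norms of its velocity score and of the force that drives it, with constants independent of the dimension $d$. We determine how far these two exponents can be lowered. Measure the score in $L^p$ and the force in $L^r$, both under the law of the path. Over all potentials with $\nabla^2U\succeq\Id$, and on all sufficiently long time windows, the least total cost of a path at averaged total variation distance at least $1/3$ from equilibrium is of order $d^{1/2-1/p}$ if $p<2$ and $1/p+1/r>1$. It is of order one in every other case.

In particular, the constant in a space-time $L^1$ Poincar\'e (Cheeger) inequality for this class is at least $c\sqrt d$, although the static inequality is dimension-free. The examples are smooth and stationary. They use a Maxwell demon, built from phase-space echoes, that collects the energy of $d-1$ stiff oscillators in one of them. Their Hessians are bounded, but not uniformly over the family.
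\end{abstract}

\maketitle

\section{Introduction}

For a log-concave measure $\mu_x\propto\e^{-U}$ on $\RR^d$, the quadratic functional inequalities improve automatically to $L^1$ inequalities. Ledoux~\cite{Led} showed that a Poincar\'e inequality with constant $\rho$ implies Cheeger's inequality
\begin{equation}\label{eq:static}
 \int|q-1|\ud\mu_x\le\frac{C}{\sqrt\rho}\int|\nabla q|\ud\mu_x
 \qquad\text{for all probability densities }q,
\end{equation}
with a universal $C$. Bakry and Ledoux~\cite{BL} showed that a logarithmic Sobolev inequality (LSI) likewise implies Gaussian isoperimetry, and E.~Milman~\cite{Mil} proved that the Poincar\'e inequalities of all exponents are equivalent. Under convexity, the exponent $2$ therefore plays no special role.

This paper asks whether the same is true for the underdamped Langevin dynamics
\[
 \ud X_t=V_t\ud t,\qquad \ud V_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t,
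\]
with invariant law $\mu=\mu_x\otimes\kappa$, where $\kappa$ is the standard Gaussian measure. Its functional inequalities concern paths of densities $g_t$ relative to $\mu$, driven by a force $A$ in addition to the Hamiltonian transport:
\begin{equation}\label{eq:path}
 (\partial_t+\La)g=\nabla_v^*W,\qquad W=gA,\qquad \La=v\cdot\nabla_x-\nabla U\cdot\nabla_v .
\end{equation}
Here $\nabla_v^*W=-\divg_vW+v\cdot W$. With $\ud\muT=T^{-1}\ud t\ud\mu$ on $(0,T)\times\RR^{2d}$, set
\begin{equation}\label{eq:costs}
 \cI_p=\|\nabla_v\log g\|_{L^p(g\muT)},\qquad
 \cJ_r=\|A\|_{L^r(g\muT)},\qquad
 \TV_T(g)=\frac12\int|g-1|\ud\muT .
\end{equation}

Space-time Poincar\'e inequalities go back to Albritton, Armstrong, Mourrat and Novack~\cite{AAMN}. Cao, Lu and Wang~\cite{CLW} obtained the sharp dimension-free form for convex $U$. Building on~\cite{Lu}, Li and Lu~\cite{LL1} proved the space-time LSI
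\begin{equation}\label{eq:stlsi}
 \Ent_{\muT}(g)\le C\bigl(\cI_2^2+\rho^{-1}\cJ_2^2\bigr),\qquad T\ge C\rho^{-1/2},
\end{equation}
for convex $U$ with LSI constant $\rho$, under growth and moment conditions, and derived hypercontractivity from it. In~\cite{LL2} they removed these conditions, allowed every $T>0$ and certain semiconvex potentials, and proved a space-time HWI inequality. The constants in these results involve neither $d$ nor an upper bound on $\nabla^2U$, and the costs are always quadratic.

For a path $g_t=q(x)$ one can take $W=\nabla q$, and \eqref{eq:stlsi} becomes the static LSI. The inequality that extends \eqref{eq:static} in the same way is
\begin{equation}\label{eq:stcheeger}
 \TV_T(g)\le C\bigl(\cI_1+\rho^{-1/2}\cJ_1\bigr)
 =C\int\bigl(|\nabla_vg|+\rho^{-1/2}|W|\bigr)\ud\muT .
\end{equation}
Local $L^1$ Poincar\'e inequalities for free transport, with constants depending on $d$, are used in kinetic regularity theory~\cite{GM,NZ}. We are not aware of earlier work on the dimension dependence in \eqref{eq:stcheeger}.

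\subsection*{Main results}
We rescale space and time so that $\rho=1$. For $p,r\in[1,\infty]$, define the least cost of staying away from equilibrium,
\begin{equation}\label{eq:def-h}
 \mathfrak h_{p,r}(d,T)=\inf\bigl\{\cI_p+\cJ_r:\ \nabla^2U\succeq\Id,\ \ \TV_T(g)\ge\tfrac13\bigr\}.
\end{equation}
The infimum is over smooth potentials on $\RR^d$ and positive $C^1$ paths satisfying \eqref{eq:path}; see Definition~\ref{def:pair}. By Pinsker's inequality, \eqref{eq:stlsi} corresponds to $\mathfrak h_{2,2}\gtrsim1$. Our main result, Theorem~\ref{thm:main}, states that for $T$ larger than a universal constant,
\begin{equation}\label{eq:main}
 \mathfrak h_{p,r}(d,T)\asymp
 \begin{cases}
 d^{\,1/2-1/p}, & \text{if } p<2 \text{ and } 1/p+1/r>1,\\
 1, & \text{otherwise,}
 \end{cases}
\end{equation}
with universal implied constants. For fixed $p<2$, the power of $d$ thus jumps when $r$ reaches the H\"older conjugate of $p$. The proof has three parts.

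\medskip\noindent
(1) \textbf{The counterexample.}
Let $p<2$ and $1/p+1/r>1$. In every sufficiently large dimension, Theorem~\ref{thm:example} gives a potential with $\nabla^2U\succeq\Id$ and a smooth stationary path with $\TV_T(g)\ge1/3$, for which $\cI_p\le Cd^{1/2-1/p}$ and $\cJ_r$ is as small as we please. Hence the constant in \eqref{eq:stcheeger} is at least $c\sqrt d$.

The potential couples one slow coordinate $s$ to $N=d-1$ stiff oscillators. These have a common frequency for $s\le0$, and the frequency of the first one increases for $s>0$. The first oscillator therefore pushes $s$ to the left with a force proportional to its energy. Just before a particle reaches $s=0$, a demon moves a fixed fraction of the total energy, which is of order $N$, into that oscillator. The particle bounces back within time $O(1/N)$, and the demon redistributes the energy. The result is a reflecting wall at $s=0$ that the Gibbs measure does not have. Only a mass $O(1/N)$ is in the excited state, where the score is $O(\sqrt N)$, so that $\cI_p^p\lesssim N^{p/2-1}$.

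The demon works in layers of width $\delta$. There, a weak resonant coupling creates oscillations of frequency $k$ in the slow velocity and then undoes them, as in a plasma echo~\cite{GOM}. While the oscillations are present, a force of size $1/(k\delta)$ suffices to alter the state of the oscillators. The two costs are $k\delta^{1/p}$ and $k^{-1}\delta^{1/r-1}$. Both can be made small exactly when $1/p+1/r>1$.

\medskip\noindent
(2) \textbf{A dimension-free bound in terms of the entropy flux.}
If $U$ is convex and $\mu_x$ has Poincar\'e constant at least $1$, Theorem~\ref{thm:flux} gives
\[
 \TV_T(g)^2\le C\Bigl(\cI_1+\cJ_1+\int|W\cdot\nabla_v\log g|\ud\muT+\frac1T\Bigr).
\]
The integrand $W\cdot\nabla_v\log g$ is the rate at which the force changes the entropy. H\"older's inequality controls it when $1/p+1/r\le1$.

\medskip\noindent
(3) \textbf{The matching bound.}
If $\nabla^2U\succeq\Id$ and $1\le p\le2$, Theorem~\ref{thm:matching} gives
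\[
 \TV_T(g)^2\le C\Bigl(L^{1-p/2}\,\cI_p^p+\cI_1+\cJ_1+\frac dL+\frac1T\Bigr)\qquad\text{for all }L\ge d .
\]
So the counterexample has the optimal power of $d$. For $p=2$ the bound is dimension-free, although the force is measured only in $L^1$. The proof replaces the Brenier displacement used in~\cite{Lu,LL1} by a bounded vector field on space-time that retains its one-sided Jacobian inequality.

\subsection*{Implications and discussion}
Neither the entropy nor the total variation distance has a dimension-free bound that tends to zero with $\cI_p+\cJ_p$, for any $p<2$. The exponent in \eqref{eq:stlsi} is therefore optimal, even for uniformly convex potentials.

The example also separates the two Langevin dynamics. If $\nabla^2U\succeq\Id$, adding a smooth compactly supported drift $b$ to the overdamped dynamics moves its invariant law $\nu$ by at most $C\|b\|_{L^1(\nu)}$ in total variation. This follows from the gradient bound for the Poisson equation. For the underdamped dynamics, no such dimension-free estimate holds in $L^p(\nu)$, for any $p<2$ and any friction (Corollary~\ref{cor:langevin}). This differs from the instability studied in~\cite{CCSW,AY}, where the error is small under the target law. Here it is small under the law that the perturbed process actually samples.

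The threshold $1/p+1/r=1$ marks the loss of control in the chain rule, as it does in the theory of transport equations with Sobolev coefficients~\cite{DL,MS}. Our construction uses averaging rather than convex integration.

We do not quantify the condition number of the examples. We also do not prove the linear inequality \eqref{eq:stcheeger} with constant $C\sqrt d$ for paths very close to equilibrium. The matching bound concerns paths at a fixed distance from it, as in \eqref{eq:def-h}.

\section{Setting and preliminaries}

Throughout, $U\in C^\infty(\RR^d)$ is convex, $\e^{-U}$ is integrable, and $\min U=0$. The Hamiltonian $H=U+|v|^2/2$ then has compact sublevel sets, and $\La H=0$. We write $\Pi_v$ for integration in $v$ against $\kappa$. The letters $c,C$ denote positive universal constants.

\begin{definition}\label{def:pair}
A pair $(g,W)$ is \emph{admissible} on $(0,T)$ if $g\in C^1((0,T)\times\RR^{2d})$ is positive, $\int g_t\ud\mu=1$ for every $t$, $W\in L^1(\muT;\RR^d)$, and \eqref{eq:path} holds in distributions.
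\end{definition}

The costs \eqref{eq:costs} are nondecreasing in $p$ and $r$. We use four known facts.

\smallskip\noindent
(F1) The Gaussian $L^1$ Poincar\'e inequality~\cite{Pis}: $\int|h-\Pi_vh|\ud\kappa\le\sqrt{\pi/2}\int|\nabla h|\ud\kappa$.

\smallskip\noindent
(F2) Let $\pi\propto\e^{-\Psi}$ with $\Psi$ smooth and convex, and let $\mathsf L=\Delta-\nabla\Psi\cdot\nabla$. Then $|\nabla\e^{\lambda\mathsf L}f|\le(2\lambda)^{-1/2}\|f\|_\infty$. Moreover $\|\nabla^2\psi\|_{L^2(\pi)}\le\|\mathsf L\psi\|_{L^2(\pi)}$ on the domain of $\mathsf L$, with the Hilbert--Schmidt norm on the left~\cite{BGL}.

\smallskip\noindent
(F3) The Brenier map from a smooth positive density on $\RR^n$ to a smooth positive density on a closed ball is a smooth diffeomorphism onto the open ball~\cite{Caf,CF}.

\smallskip\noindent
(F4) Let $h,h'$ be compactly supported probability densities relative to $\kappa$, with $h\in C^1$. If $v\mapsto v-\xi(v)$ is the Brenier map from $h\kappa$ to $h'\kappa$, then~\cite{CE}
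\[
 \Ent_\kappa(h)\le\Ent_\kappa(h')+\int\Bigl(\nabla h\cdot\xi-\frac12|\xi|^2h\Bigr)\ud\kappa .
\]

In Sections~\ref{sec:flux} and~\ref{sec:matching} we treat time as an additional position variable. Put $z=(t,x)$, $\tv=(1,v)$ and $\cT=\partial_t+\La$. For $\tau\in\RR$, let
\[
 \pi_\tau=\mathcal N(\tau,1)\otimes\mu_x\propto\e^{-\Psi_\tau},\qquad
 \Psi_\tau(z)=\tfrac12(t-\tau)^2+U(x),\qquad \cT_\tau=\cT-(t-\tau).
\]
Note that $\int_\RR\pi_\tau\ud\tau=\ud t\otimes\mu_x$. If $\cT h=\nabla_v^*W+\sigma$, then for compactly supported test functions $\phi$,
\begin{equation}\label{eq:weak}
 -\int h\,\cT_\tau\phi\ud\pi_\tau\ud\kappa=\int(W\cdot\nabla_v\phi+\sigma\phi)\ud\pi_\tau\ud\kappa .
\end{equation}
For a smooth function $\psi(z)$, direct differentiation gives
\begin{equation}\label{eq:virial}
 \cT_\tau(\tv\cdot\nabla\psi)=\tv\cdot\nabla^2\psi\,\tv-\nabla\Psi_\tau\cdot\nabla\psi-(t-\tau)\,v\cdot\nabla_x\psi .
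\end{equation}

\section{The counterexample}\label{sec:example}

\begin{theorem}\label{thm:example}
There are universal constants $C,d_0$ with the following property. Let $1\le p<2$, $r\ge1$, $1/p+1/r>1$, $d\ge d_0$ and $\eps_0>0$. Then there exist a smooth potential $U$ with bounded Hessian and $\nabla^2U\succeq\Id$, a smooth positive probability density $g$ relative to $\mu$ that is constant outside a compact set, and $W\in C_c^\infty(\RR^{2d};\RR^d)$, such that $\La g=\nabla_v^*W$ and
\[
 \frac12\int|\Pi_vg-1|\ud\mu_x\ge\frac13,\qquad
 \|\nabla_v\log g\|_{L^p(g\mu)}\le Cd^{\,1/2-1/p},\qquad
 \|W/g\|_{L^r(g\mu)}\le\eps_0 .
\]
\end{theorem}

Note that the hypotheses force $r<\infty$. Set $N=d-1$ and write $x=(s,y)$ and $v=(u,w)$, with $s,u\in\RR$ and $y,w\in\RR^N$. We work in the variables
\[
 Y=y/\eps=(Y_1,Y'),\qquad \zeta=Y+iw\in\mathbb C^N .
\]
We fix $N$ first, then a small layer width $\delta$, and finally a small $\eps$.

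\subsection{The potential and the limiting profile}
Let $B$ be smooth and concave on $\RR$, with $B=1$ on $(-\infty,0]$ and $B'=-1/8$ on $[1/N,\infty)$. For $s<8$, define
\[
 \omega(s)=B(s)^{-1/2}\ge1+\frac{(s-1/N)_+}{16},\qquad
 \cV(s,Y)=\frac{s^2+\omega(s)^2Y_1^2+|Y'|^2}{2}.
\]
The function $\cV-s^2/4$ has positive definite Hessian. Indeed, its second derivative in the direction $(\dot s,\dot Y)$ is
\[
 \frac{\dot s^2}{2}+\frac1B\Bigl(\dot Y_1-\frac{Y_1B'}{B}\dot s\Bigr)^2-\frac{Y_1^2B''}{2B^2}\dot s^2+|\dot Y'|^2 .
\]

We need this formula for $\cV$ only near $\Omega=[-\sqrt N,2]\times\{|Y|\le3\sqrt N\}$, and we extend it as in~\cite{Gho}. Choose a ball with center $x_0$ and radius $R$ that lies in $\{s<4\}$ and contains $\Omega$ in its interior. Multiply $\cV-s^2/4$ by a cutoff that equals $1$ on the concentric ball of radius $R+1$ and vanishes outside radius $R+2$. Then add a large multiple of $\varphi_0(|\cdot-x_0|^2-R^2)$, where $\varphi_0$ is smooth and convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$. This gives a smooth function on $\RR^{1+N}$, still denoted by $\cV$ and unchanged near $\Omega$, such that
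\begin{equation}\label{eq:extension}
 c_N\Id\preceq\nabla^2(\cV-s^2/4)\preceq C_N\Id,\qquad c_N>0 .
\end{equation}

Let $H_0=\cV+(u^2+|w|^2)/2$ and $\ud m=(2\pi)^{-N}\e^{-H_0}\ud s\ud u\ud\zeta$. Introduce the actions, their sum, and the slow energy:
\[
 I=\frac{\omega Y_1^2+w_1^2/\omega}{2},\quad J=\frac{|Y'|^2+|w'|^2}{2},\quad E=I+J,\quad
 K=\frac{s^2+u^2}{2}+(\omega-1)I .
\]
Over $\Omega$ we have $H_0=K+E$. For each $s$, the measure $(2\pi)^{-N}\e^{-E}\ud\zeta$ is a probability. Under it, $E$ has the Gamma$(N)$ law, and $I/E$ is independent of $E$ with density $(N-1)(1-\lambda)^{N-2}$ on $(0,1)$.

Each of the following three functions is the square of a smooth function. Let $0\le\chi\le1$ be supported in $(1/4,4)$ and equal to $1$ on $[1/2,2]$. Let $\varphi$ be a probability density supported in $(1/4,1/2)$. Both are independent of $N$. With $K_0=N^{-2/(2-p)}$, let $0\le a\le1$ be supported in $(K_0,N/256)$ and equal to $1$ on $[2K_0,N/512]$, with $|(\sqrt a)'|$ bounded by $C/K_0$ on the lower transition interval and by $C/N$ on the upper one. Set
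\[
 h_-=\chi(E/N),\qquad h_+=\chi(E/N)\,\frac{\varphi(I/E)}{(N-1)(1-I/E)^{N-2}},\qquad
 g_*=\begin{cases}a(K)\,h_-,& s<0,\\ a(K)\,h_+,& s\ge0.\end{cases}
\]
At $s=0$, the functions $h_-$ and $h_+$ have the same mean on every sphere $\{|\zeta|=\text{const}\}$.

\begin{lemma}\label{lem:profile}
For $N$ larger than a universal constant, $g_*$ is compactly supported, the projection of its support on $(s,Y)$ lies in the interior of $\Omega$, and
\[
 \int_{s<0}g_*\ud m\ge2,\qquad \int_{s>0}g_*\ud m\le\frac CN,\qquad
 \int_{s\ne0}|\nabla_vg_*|^p\,g_*^{1-p}\ud m\le CN^{p/2-1}.
\]
\end{lemma}

\begin{proof}
On the support of $h_+$ we have $I\ge N/16$, and hence
\begin{equation}\label{eq:wall}
 K\ge\frac{u^2}{2}+\frac{(Ns-1)_+}{256}.
\end{equation}
Together with $K<N/256$ and $|Y|^2\le2E<8N$, this gives the claim on the support. Since $h_+$ has mean at most $1$ in $\zeta$, \eqref{eq:wall} also gives the second bound. The first integral equals $\pi\int a(K)\e^{-K}\ud K$ times the mean of $\chi(E/N)$, so it tends to $\pi$, uniformly in $p$.

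For the third bound, we estimate separately the terms in which the gradient falls on $a(K)$, $h_-$ and $h_+$. Since $\omega\ge1$,
\[
 |\nabla_vK|^2\le2K,\qquad |\nabla_vI|^2\le|\nabla_vE|^2\le2E .
\]
Also $|a'|^pa^{1-p}\le4|(\sqrt a)'|^p$, and similarly for $\chi$. It follows that
\[
 |\nabla_va(K)|^p\,a(K)^{1-p}\le CK_0^{-p/2}\mathbf 1_{K\le2K_0}+C\,\mathbf 1_{K\ge N/512}.
\]
As $K\ge(s^2+u^2)/2$, the first term contributes at most $CK_0^{1-p/2}+C\e^{-N/1024}\le C/N$. The second contributes at most $C/N$, by Chebyshev's inequality for $E$. Finally, on $\{h_+>0\}$,
\[
 |\nabla_v\log h_+|\le\frac{C}{\sqrt N}\Bigl(\frac{|\chi'|}{\chi}(E/N)+\frac{|\varphi'|}{\varphi}(I/E)+N\Bigr).
\]
Thus $|\nabla_v\log h_+|^2h_+$ has mean at most $CN$ in $\zeta$. By H\"older's inequality and \eqref{eq:wall}, the third term contributes at most $CN^{p/2}/N$.
\end{proof}

Fix $\eta>0$ with $\eta\int\ud m\le1/N$. This constant will be added to the density to make it positive.

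\subsection{The demon}
We now replace the jump of $g_*$ at $s=0$ by a sequence of thin layers. For a real symmetric $N\times N$ matrix $M$, let
\[
 X_M=Mw\cdot\nabla_Y-MY\cdot\nabla_w,\qquad\text{so that}\qquad
 X_Mf(\zeta)=\frac{\ud}{\ud t}\Big|_{t=0}f(\e^{-itM}\zeta).
\]
Let $\mathcal S$ be the space of smooth real functions of $\zeta$ that are supported in $\{|\zeta|^2\le8N\}$ and invariant under $\zeta\mapsto\e^{it}\zeta$. It is stable under the unitary group. It contains $h_-$ and $h_+$, taken at $s=0$.

\begin{lemma}\label{lem:chain}
There are symmetric matrices $M_1,\dots,M_n$ and functions $f_1,\dots,f_n\in\mathcal S$ such that the partial sums $h_j=h_-+\sum_{i\le j}X_{M_i}f_i$ satisfy $h_n=h_+$ and $h_j\ge-\eta/2$ for all $j$.
\end{lemma}

\begin{proof}
The function $f=h_+-h_-$ has zero spherical means. Hence $f=\int(f-f\circ\mathsf R)\ud\mathsf R$, where $\ud\mathsf R$ is the Haar probability on the unitary group. Write $\mathsf R=\e^{\mathsf A}$, with $\mathsf A$ skew-Hermitian and a bounded measurable function of $\mathsf R$. If $Z_{\mathsf A}$ denotes differentiation along the flow $\e^{t\mathsf A}$, then
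\[
 f-f\circ\mathsf R=-Z_{\mathsf A}\int_0^1f\circ\e^{t\mathsf A}\ud t .
\]
Expand $\mathsf A$ in a fixed basis $(\mathsf A_l)$ and integrate over $\mathsf R$. This gives $f=\sum_lZ_{\mathsf A_l}\tilde f_l$ with $\tilde f_l\in\mathcal S$.

The basis can be chosen to consist of matrices $-iM$, with $M$ real symmetric, and of commutators of two such matrices. Each $Z_{\mathsf A_l}$ is then of the form $X_M$ or $\pm(X_MX_{M'}-X_{M'}X_M)$. So $f$ is a finite sum of terms $X_Mf'$ with $f'\in\mathcal S$.

Divide each term by a large integer $n'$, and repeat the whole list $n'$ times. Every partial sum $h_j$ is then within $O(1/n')$, uniformly, of a convex combination of the nonnegative functions $h_-$ and $h_+$.
\end{proof}

Choose $\alpha$ with
\begin{equation}\label{eq:alpha}
 1-\frac1r<\alpha<\frac1p,\qquad\text{and set}\qquad k=\delta^{-\alpha}.
\end{equation}
This is the only use of the assumption $1/p+1/r>1$. Let $\delta<1$ satisfy $n\delta\le\sqrt{K_0}$. Divide $\Lambda=[-n\delta,0]$ into consecutive intervals $\Lambda_1,\dots,\Lambda_n$ of length $\delta$, and let $\tau\in[0,1]$ be the increasing affine coordinate on each of them. Fix $\theta\in C_c^\infty((0,1))$ with $\theta=1$ on $[1/3,2/3]$. Fix also a smooth $\sigma:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$.

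For $s\in\Lambda_j$, abbreviate $X=X_{M_j}$ and define
\begin{equation}\label{eq:echo}
 \hat f(s,u,\zeta)=f\bigl(\e^{ik\theta(\tau)M_j/u}\zeta\bigr),\qquad
 g_\delta=a(K)\bigl(\widehat{h_{j-1}}+\sigma(\tau)\widehat{Xf_j}\bigr).
\end{equation}
For $s\notin\Lambda$, set $g_\delta=g_*$. If $s\in\Lambda$ and $a(K)\ne0$, then $u^2\ge K_0$. Hence $g_\delta$ is smooth, also across the ends of the layers. It satisfies $g_\delta\ge-\eta/2$, and it is supported in a compact set that does not depend on $\delta$ and lies over the interior of $\Omega$.

Below, $O(\cdot)$ denotes a uniform bound whose constant may depend on everything fixed so far except $\delta$. Introduce the fast and slow vector fields
\[
 F=w\cdot\nabla_Y-\nabla_Y\cV\cdot\nabla_w,\qquad S=u\,\partial_s-\partial_s\cV\,\partial_u .
\]
We have $Fg_\delta=0$. Outside the layers this holds because $F$ annihilates $I$, $J$ and $K$. Inside them, $F$ generates the rotations $\zeta\mapsto\e^{-it}\zeta$.

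\begin{lemma}[Echo estimate]\label{lem:echo}
There are smooth scalar functions $W_0,R_0$, supported in $\{s\in\Lambda\}$ and in a compact set independent of $\delta$, such that for $s\in\Lambda_j$,
\[
 \Bigl(S+\frac k\delta\,\theta'(\tau)X_{M_j}\Bigr)g_\delta=\partial_u^*W_0+R_0,\qquad \partial_u^*=-\partial_u+u,
\]
and
\[
 |W_0|+|R_0|=O\Bigl(\frac1{k\delta}\Bigr),\qquad g_\delta=O(1),\qquad |\nabla_vg_\delta|=O(k).
\]
\end{lemma}

\begin{proof}
In the layers, $S=u\partial_s-s\partial_u$ and $SK=0$. The phase in \eqref{eq:echo} satisfies
\[
 S\Bigl(\frac{k\theta}{u}\Bigr)=\frac{k\theta'}{\delta}+\frac{sk\theta}{u^2}.
\]
The derivative of $\hat f$ with respect to this phase is $-\widehat{Xf}$, and $X\hat f=\widehat{Xf}$. The terms containing $\theta'$ therefore cancel, and
\[
 \Bigl(S+\frac k\delta\theta'X\Bigr)g_\delta
 =a(K)\frac{u\sigma'}{\delta}\,\widehat{Xf_j}
 -a(K)\frac{sk\theta}{u^2}\bigl(\widehat{Xh_{j-1}}+\sigma\widehat{X^2f_j}\bigr).
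\]
The last term is $O(k\delta)$, hence $O(1/(k\delta))$ because $k\delta\le1$.

On the support of $\sigma'$ we have $\theta=1$, so $\partial_u\hat f_j=ku^{-2}\widehat{Xf_j}$. The first term thus equals $(k\delta)^{-1}\sigma'a(K)u^3\partial_u\hat f_j$. Up to an error $O(1/(k\delta))$, this is $\partial_u^*W_0$ with
\[
 W_0=-\frac{\sigma'(\tau)}{k\delta}\,a(K)\,u^3\hat f_j .
\]
The last two bounds follow from \eqref{eq:echo}, since the rotations are isometries.
\end{proof}

\subsection{Passage to an exact solution}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1: the coupling.}
Fix a smooth compactly supported cutoff $\vartheta(Y)$ equal to $1$ on $\{|Y|\le3\sqrt N\}$. Let
\[
 Q(s,Y)=\frac k\delta\,\theta'(\tau)\,(Y\cdot M_jY)\,\vartheta(Y)\quad\text{for }s\in\Lambda_j,\qquad Q=0\quad\text{for }s\notin\Lambda,
\]
and define
\[
 U(s,y)=(\cV+\eps Q)(s,y/\eps).
\]
The function $Q$ is smooth, compactly supported and independent of $\eps$. By \eqref{eq:extension}, for small $\eps$ the Hessian of $U$ is bounded, and
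\[
 \nabla^2U\succeq\operatorname{diag}\Bigl(\frac12,\frac{c_N}{2\eps^2}\Id\Bigr)\succeq\frac12\Id .
\]
In the variables $(s,u,\zeta)$, the Gibbs measure is proportional to $\e^{-\eps Q}m$, and
\begin{equation}\label{eq:La}
 \La=\eps^{-1}F+S-\nabla_YQ\cdot\nabla_w-\eps\,\partial_sQ\,\partial_u .
\end{equation}

\smallskip\noindent
\emph{Step 2: the averaging corrector.}
We find $f^\sharp\in C_c^\infty$, independent of $\eps$, such that
\begin{equation}\label{eq:cell}
 Ff^\sharp+(S-\nabla_YQ\cdot\nabla_w)g_\delta=\partial_u^*W_0+R_0 .
\end{equation}
For $s\le-n\delta$ we have $Sg_\delta=0$, and we take $f^\sharp=0$.

For $s\in\Lambda_j$, put $D=M_jY\cdot\nabla_Y-M_jw\cdot\nabla_w$ and $f^\sharp=\frac{k}{2\delta}\theta'Dg_\delta$. One computes $[F,D]=2(M_jw\cdot\nabla_Y+M_jY\cdot\nabla_w)$. Since $Fg_\delta=0$, and $\nabla_YQ=2(k/\delta)\theta'M_jY$ on the support of $g_\delta$,
\[
 Ff^\sharp-\nabla_YQ\cdot\nabla_wg_\delta=\frac k\delta\theta'X_{M_j}g_\delta .
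\]
So \eqref{eq:cell} follows from Lemma~\ref{lem:echo}.

For $s\ge0$, write $g_\delta=\Gamma(H_0,I,J)$ with $\Gamma=a(H_0-I-J)h_+(I,J)$. We have $SH_0=SJ=0$ and
\[
 SI=\frac{u\omega'}{2\omega^2}(\omega^2Y_1^2-w_1^2)=-F\Bigl(\frac{u\omega'}{2\omega^2}Y_1w_1\Bigr).
\]
Hence $f^\sharp=\frac{u\omega'}{2\omega^2}Y_1w_1\,\partial_I\Gamma$ satisfies $Ff^\sharp+Sg_\delta=0$. The pieces join smoothly, because $\theta'$ vanishes near the ends of each layer and $\omega'$ vanishes to infinite order at $0$.

By \eqref{eq:La} and \eqref{eq:cell}, the function $\tilde g=\eta+g_\delta+\eps f^\sharp$ satisfies
\begin{equation}\label{eq:approx}
 \La\tilde g=\partial_u^*W_0+R,\qquad R=R_0+O_\delta(\eps).
\end{equation}
Here $O_\delta(\eps)$ is a uniform bound whose constant may depend on $\delta$. The remainder $R$ is smooth and supported in a fixed compact set.

\smallskip\noindent
\emph{Step 3: removal of the remainder.}
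Let $g$ be the even part of $\tilde g$ under $v\mapsto-v$. Both $\La$ and $\nabla_v^*$ reverse parity, so
\[
 \La g=\partial_u^*W_0^{\rm even}+R^{\rm odd}.
\]
For every $x$, the function $R^{\rm odd}(x,\cdot)$ has Gaussian mean zero.

On a fixed open cube, every $f\in C_c^\infty$ with zero integral is the divergence of a vector field in $C_c^\infty$ of the same cube. This field is obtained by integrating in one variable at a time. It depends linearly on $f$, is bounded by a constant times $\|f\|_\infty$, and is smooth in any parameters. Apply this in $v$ to $-R^{\rm odd}\e^{-|v|^2/2}$. We obtain $R^{\rm odd}=\nabla_v^*W_1$, with $|W_1(x,\cdot)|=O(\sup_v|R(x,v)|)$.

Therefore $\La g=\nabla_v^*W$ holds exactly, with $W=(W_0^{\rm even},0)+W_1$. This current is smooth, is supported in a fixed compact set, and satisfies
\begin{equation}\label{eq:W}
 |W|\le O\Bigl(\frac1{k\delta}\Bigr)\mathbf 1_{s\in\Lambda}+O_\delta(\eps).
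\end{equation}

\smallskip\noindent
\emph{Step 4: the estimates.}
For small $\eps$ we have $g\ge\eta/4$. The function $g_*$ is even in $v$, so outside the layers $g\to\eta+g_*$ in $C^1$ as $\eps\to0$. Since $p\ge1$, adding $\eta$ to $g_*$ does not increase the last integral in Lemma~\ref{lem:profile}. By that lemma, Lemma~\ref{lem:echo} and \eqref{eq:W},
\begin{align*}
 \limsup_{\eps\to0}\int|\nabla_vg|^pg^{1-p}\e^{-\eps Q}\ud m&\le CN^{p/2-1}+O(k^p\delta),\\
 \limsup_{\eps\to0}\int|W|^rg^{1-r}\e^{-\eps Q}\ud m&=O\bigl((k\delta)^{-r}\delta\bigr).
\end{align*}
By \eqref{eq:alpha}, both $O(\cdot)$ terms tend to zero with $\delta$.

Let $\Omega_-=\Omega\cap\{s\le0\}$. In the same iterated limit, the measure $g\,\e^{-\eps Q}m$ gives mass at least $2$ to $\{(s,Y)\in\Omega_-\}$, and mass at most $C/N$ to its complement. Multiply $g$ and $W$ by the same constant, so that $g$ becomes a probability density relative to $\mu$. For small $\delta$ and then small $\eps$, we obtain the two cost bounds and $(g\mu)\{(s,Y)\in\Omega_-\}\ge1-C/N$.

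It remains to bound $\mu_x(\Omega_-)$. Let $P=\int_{|Y|\le3\sqrt N}\e^{-|Y|^2/2}\ud Y$. Substituting $Y_1\mapsto Y_1/\omega$ in the second integral below, and using $\omega\ge1$ and $B\ge3/4$ on $[0,2]$, we find
\[
 \int_{\Omega_-}\e^{-\cV}\le\sqrt{\pi/2}\,P,\qquad
 \int_{\Omega\setminus\Omega_-}\e^{-\cV}\ge\frac{\sqrt3}{2}P\int_0^2\e^{-s^2/2}\ud s\ge P .
\]
Hence $\mu_x(\Omega_-)\le0.56$ for small $\eps$. For large $N$, the position marginals are thus at distance at least $1/3$.

Finally, replace $U$, $g$ and $W$ by $U(\sqrt2x)$, $g(\sqrt2x,v)$ and $\sqrt2\,W(\sqrt2x,v)$. This gives $\nabla^2U\succeq\Id$, and only multiplies the arbitrarily small norm of $W/g$ by $\sqrt2$.
\end{proof}

\begin{corollary}\label{cor:langevin}
Let $1\le p<2$, $\gamma>0$ and $d\ge d_0$. There are a smooth $U$ with bounded Hessian and $\nabla^2U\succeq\Id$, and a field $b\in C_c^\infty(\RR^{2d};\RR^d)$, such that
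\[
 \ud X_t=V_t\ud t,\qquad \ud V_t=\bigl(-\nabla U(X_t)-\gamma V_t+b(X_t,V_t)\bigr)\ud t+\sqrt{2\gamma}\ud B_t
\]
has an invariant law $\nu$ with $\|b\|_{L^p(\nu)}\le C\gamma\,d^{\,1/2-1/p}$, whose position marginal is at total variation distance at least $1/3$ from $\mu_x$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:example} with $r=p$ and $\eps_0=\gamma d^{1/2-1/p}$, and set $b=W/g+\gamma\nabla_v\log g$. Then
\[
 \La g=-\gamma\nabla_v^*\nabla_vg+\nabla_v^*(gb),
\]
which is the stationary Fokker--Planck equation for $\nu=g\mu$. The coefficients are globally Lipschitz, so $\nu$ is invariant.
\end{proof}

\section{The entropy flux estimate}\label{sec:flux}

\begin{theorem}\label{thm:flux}
Let $U$ be convex, and assume $\Var_{\mu_x}(f)\le\int|\nabla f|^2\ud\mu_x$ for all smooth $f$. Then every admissible pair satisfies
\[
 \TV_T(g)^2\le C\Bigl(\cI_1+\cJ_1+\int|W\cdot\nabla_v\log g|\ud\muT+\frac1T\Bigr).
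\]
\end{theorem}

We first treat bounded functions. The argument combines Ledoux's proof of \eqref{eq:static} with the test functions of~\cite{CLW}. In the next lemma, norms and variances refer to $\pi_\tau\otimes\kappa$.

\begin{lemma}\label{lem:bounded}
Under the assumptions on $U$ in Theorem~\ref{thm:flux}, let $h:\RR\times\RR^{2d}\to[0,1]$ be measurable and satisfy $\cT h=\nabla_v^*W+\sigma$ in distributions, with $W,\sigma\in L^1$. Then
\[
 \Var(h)\le C\bigl(\|h-\Pi_vh\|_2^2+\|W\|_1+\|\sigma\|_1\bigr).
\]
\end{lemma}

\begin{proof}
We may take $\tau=0$. Let $\mathsf L=\Delta-\nabla\Psi_0\cdot\nabla$ on $\RR^{1+d}$. By tensorization, its spectral gap is at least $1$. For $f\in C_c^\infty(\RR^{1+d})$ with $0\le f\le1$, put
\[
 f_0=f-\int f\ud\pi_0,\qquad \psi=\int_0^1\e^{\lambda\mathsf L}f_0\ud\lambda,\qquad \phi=\tv\cdot\nabla\psi .
\]
Then $\psi$ is smooth and $-\mathsf L\psi=f_0-\e^{\mathsf L}f_0$. By (F2), $|\nabla\psi|\le\sqrt2$, and both $\|\nabla\psi\|_2$ and $\|\nabla^2\psi\|_2$ are at most $\|f_0\|_2$. The Gaussian estimate $\|t\xi\|_2^2\le2\|\xi\|_2^2+4\|\partial_t\xi\|_2^2$ gives $\|t\nabla\psi\|_2\le C\|f_0\|_2$. Now \eqref{eq:virial} and the computation of Gaussian moments yield
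\[
 \Pi_v\cT_0\phi=\mathsf L\psi,\qquad
 \|\phi\|_2+\|t\phi\|_2+\|\cT\phi\|_2+\|\cT_0\phi\|_2\le C\|f_0\|_2 .
\]

Set $\phi_M=M\tanh(\phi/M)$. Since $\tanh^2y\le|y|$ and $|\tanh y-y|\le y^2$,
\[
 \|\cT_0\phi_M-\cT_0\phi\|_1\le\frac{\|\phi\,\cT\phi\|_1+\|t\phi^2\|_1}{M}\le\frac{C\|f_0\|_2^2}{M}.
\]
We may use $\phi_M$ in \eqref{eq:weak}. Indeed, multiply it by cutoffs in $H/R$ and in $t/R$. These are annihilated by $\La$, and their derivatives in $v$ and $t$ tend to zero uniformly as $R\to\infty$. We obtain
\begin{align*}
 \int\Pi_vh\,(f_0-\e^{\mathsf L}f_0)\ud\pi_0
 &=-\int h\,\cT_0\phi\ud\pi_0\ud\kappa+\int(h-\Pi_vh)\,\cT_0\phi\ud\pi_0\ud\kappa\\
 &\le\sqrt2\|W\|_1+M\|\sigma\|_1+\frac CM\|f_0\|_2^2+C\|f_0\|_2\|h-\Pi_vh\|_2 .
\end{align*}
Let $f\to\Pi_vh$ in $L^2$. The limit of the left side is at least $(1-\e^{-1})\Var(\Pi_vh)$. Choose $M$ to be a large universal constant and apply Young's inequality. The claim follows from $\Var(h)=\Var(\Pi_vh)+\|h-\Pi_vh\|_2^2$.
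\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
We may assume that the right side is finite. Let $\theta\in C_c^\infty((0,T))$ satisfy $0\le\theta\le1$ and $\int|\theta'|\le2$. Put $\tilde g=\theta g+1-\theta$. For $\ell>0$, let $\beta_\ell(y)=\e^{-\ell/y}$ and $h_\ell=\beta_\ell(\tilde g)$. Since $\tilde g$ is $C^1$, the chain rule gives
\[
 \cT h_\ell=\nabla_v^*\bigl(\beta_\ell'(\tilde g)\theta W\bigr)
 +\beta_\ell''(\tilde g)\,\theta W\cdot\nabla_v\tilde g+\beta_\ell'(\tilde g)\theta'(g-1).
\]
Elementary integrations show that
\[
 \int_0^\infty\beta_\ell'(y)\ud\ell=1,\qquad
 \int_0^\infty|\beta_\ell''(y)|\ud\ell\le\frac4y,\qquad
 \int_0^\infty\bigl(\beta_\ell(y)-\beta_\ell(y')\bigr)^2\ud\ell=\frac{(y-y')^2}{2(y+y')}.
\]
The last expression is convex in $y'$, and $\tilde g$ has mean $1$ under $\pi_\tau\otimes\kappa$. Jensen's inequality therefore gives
\[
 \int_0^\infty\Var(h_\ell)\ud\ell\ge\frac14\int\frac{(\tilde g-1)^2}{\tilde g+1}\ud\pi_\tau\ud\kappa .
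\]
By (F1), $\|h_\ell-\Pi_vh_\ell\|_2^2\le C\|\nabla_vh_\ell\|_1$. Apply Lemma~\ref{lem:bounded} to $h_\ell$, and integrate over $\ell>0$ and $\tau\in\RR$. Using $\tilde g\ge\theta g$ and $\iint|\theta'||g-1|\ud\mu\ud t\le4$, we get
\[
 \int\frac{(\tilde g-1)^2}{\tilde g+1}\ud\muT
 \le C\Bigl(\cI_1+\cJ_1+\int|W\cdot\nabla_v\log g|\ud\muT+\frac1T\Bigr).
\]
Let $\theta\uparrow1$. By Fatou's lemma and the Cauchy--Schwarz inequality, the lower limit of the left side is at least $2\,\TV_T(g)^2$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:bounded} applies to indicator functions, so a dimension-free isoperimetric inequality does hold for sets. In the static theory, the coarea formula would extend it to all densities. In space-time, truncating $g$ creates the source $\beta''(g)W\cdot\nabla_vg$. Theorem~\ref{thm:example} shows that this source cannot be neglected.
\end{remark}

\section{The matching bound}\label{sec:matching}

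\begin{theorem}\label{thm:matching}
Let $\nabla^2U\succeq\Id$, $1\le p\le2$ and $L\ge d$. Then every admissible pair satisfies
\[
 \TV_T(g)^2\le C\Bigl(L^{1-p/2}\,\cI_p^p+\cI_1+\cJ_1+\frac dL+\frac1T\Bigr).
\]
\end{theorem}

Pairing the kinetic stress with the Jacobian of a Brenier map is the idea of~\cite{Lu}. Serre~\cite{Ser} used Brenier maps in space-time to estimate positive tensors. To handle a force in $L^1$, we need the displacement to be bounded.

\subsection{A bounded displacement field}
The next lemma obtains such a field by an inf-convolution, using the reflection argument of Ishii and Lions~\cite{IL}. For Lipschitz rather than bounded $f$, related $L^\infty$ transport bounds appear in~\cite{KMP}.

\begin{lemma}\label{lem:field}
Let $\pi\propto\e^{-\Psi}$ on $\RR^n$, with $\Psi$ smooth and $\nabla^2\Psi\succeq\Id$. Let $f$ be smooth with $|f|\le1$, and let $\eps>0$. There is a $5/2$-Lipschitz function $\psi$ such that $|z|^2/2-\psi$ is convex, and whose Alexandrov Hessian satisfies, almost everywhere, $G:=\Id-\nabla^2\psi\succ0$ and
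\begin{equation}\label{eq:MA}
 \nabla\Psi\cdot\nabla\psi+\log\det G\ge f-\log\int\e^f\ud\pi-\eps .
\end{equation}
\end{lemma}

\begin{proof}
Choose a ball of $\pi$-measure at least $\e^{-\eps}$. Let $z-\nabla\psi_0(z)$ be the Brenier map from the normalization of $\e^f\pi$ to $\pi$ conditioned on this ball. By (F3), $\psi_0$ is smooth and $G_0=\Id-\nabla^2\psi_0\succ0$. The Monge--Amp\`ere equation and the inequality $\Psi(z)-\Psi(z-\nabla\psi_0)\le\nabla\Psi\cdot\nabla\psi_0$ show that $\psi_0$ satisfies \eqref{eq:MA}. The map has bounded range, so $\psi_0$ grows quadratically.

Let $\varpi(\ell)=2\ell+(1-\e^{-\ell})/2$ and define
\[
 \psi(z)=\min_y\bigl\{\psi_0(y)+\varpi(|z-y|)\bigr\}.
\]
This function is $5/2$-Lipschitz. It is an infimum of translates of $\psi_0$ plus constants, so $|z|^2/2-\psi$ is convex.

Let $z$ be a point at which $\psi$ is twice differentiable, and let $y$ be a minimizer. If $y=z$, then $\psi$ touches $\psi_0$ from below at $z$. Hence $\nabla\psi(z)=\nabla\psi_0(z)$ and $G(z)\succeq G_0(z)$, and \eqref{eq:MA} follows.

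Otherwise, put $\ell=|z-y|$, $\mathbf n=(z-y)/\ell$ and $\lambda=-\varpi''(\ell)=\e^{-\ell}/2$. The function
\[
 (z',y')\mapsto\psi(z')-\psi_0(y')-\varpi(|z'-y'|)
\]
has a maximum at $(z,y)$. In particular, $\nabla\psi(z)=\nabla\psi_0(y)=\varpi'(\ell)\mathbf n$. Let $M=\Id-\beta\,\mathbf n\otimes\mathbf n$ with $\beta=2/(1+\lambda)$. Along a direction of the form $(M\xi,\xi)$, the difference $z'-y'$ stays parallel to $\mathbf n$. The second-order condition in these directions reads
\[
 MG(z)M-G_0(y)\succeq(\beta^2-2\beta+\lambda\beta^2)\,\mathbf n\otimes\mathbf n=0 .
\]
Since $|\det M|=(1-\lambda)/(1+\lambda)$, we get $G(z)\succ0$ and $\log\det G(z)\ge\log\det G_0(y)+4\lambda$. Uniform convexity gives
\[
 \nabla\Psi(z)\cdot\nabla\psi(z)\ge\nabla\Psi(y)\cdot\nabla\psi_0(y)+\ell\,\varpi'(\ell).
\]
The total gain is $4\lambda+\ell\varpi'(\ell)\ge2\e^{-\ell}+2\ell\ge2\ge f(z)-f(y)$. This proves \eqref{eq:MA} at $z$.
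\end{proof}

\subsection{Stress and energy bounds}
The dimension enters through the next two lemmas. The first combines the covariance bound of~\cite{Lu} with a $p$-logarithmic Sobolev inequality in the spirit of~\cite{BoL}.

\begin{lemma}\label{lem:stress}
Let $1\le p\le2$ and $R^2\ge2d$. Let $h\ge0$ be a $C^1$ function on $\RR^d$ supported in $\{|v|\le R\}$. For every positive definite $(d+1)\times(d+1)$ matrix $G$,
\[
 \int h\bigl[\tv\cdot(\Id-G)\tv+\log\det G\bigr]\ud\kappa
 \le CR^{2-p}\int|\nabla h|^ph^{1-p}\ud\kappa+\frac{Cd}{R^2}\int h\ud\kappa .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\int h\ud\kappa=1$. Let $\Sigma$ be the covariance matrix of $h\kappa$, and let $\tilde\Sigma=\int\tv\otimes\tv\,h\ud\kappa$. Then $\det\tilde\Sigma=\det\Sigma$, and $\tr(\tilde\Sigma G)-\log\det(\tilde\Sigma G)\ge d+1$. The left side is therefore at most
\[
 \int|v|^2h\ud\kappa-d-\log\det\Sigma\le2\Ent_\kappa(h),
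\]
because Gaussian measures maximize the differential entropy for a given covariance.

Apply (F4), with $h'$ the normalized indicator of $\{|v|\le R\}$. Then $|\xi|\le2R$ and $\Ent_\kappa(h')\le-\log(1-d/R^2)\le2d/R^2$. With $y=|\nabla\log h|$, the claim follows from
\[
 y|\xi|-\tfrac12|\xi|^2\le\min\{y^2,2Ry\}\le(2R)^{2-p}y^p.\qedhere
\]
\end{proof}

Theorem~\ref{thm:matching} is trivial for $T\le4$, and also when $\cI_p=\infty$, so we exclude these cases. Fix $\theta\in C_c^\infty((0,T))$ with $0\le\theta\le1$, $\theta=1$ on $[1,T-1]$, $|\theta'|\le2$ and $\int|\theta'|\le2$.

\begin{lemma}\label{lem:energy}
Under the assumptions of Theorem~\ref{thm:matching},
\[
 m_L:=\int_{H\ge L}\theta g\ud\muT\le C\Bigl(\cI_1+\cJ_1+\frac dL+\frac1T\Bigr).
\]
\end{lemma}

\begin{proof}
Translate so that $U(0)=0$. Then $|x|^2/2\le U\le x\cdot\nabla U$. The function $\phi=x\cdot v/(L+H)$ satisfies $|\phi|\le1$, $|\nabla_v\phi|\le1$, and
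\[
 -\La\phi=\frac{x\cdot\nabla U-|v|^2}{L+H}\ge\frac{H-\frac32|v|^2}{L+H}.
\]
Test \eqref{eq:path} with $\theta\phi$ times a cutoff in $H/R$, use this lower bound, and let $R\to\infty$. We obtain
\[
 \int\frac{\theta gH}{L+H}\ud\muT\le\frac32\int\frac{\theta g|v|^2}{L+H}\ud\muT+\cJ_1+\frac2T .
\]
The field $v/(L+H)$ has norm at most $1$ and $v$-divergence at most $d/L$. By Gaussian integration by parts, the integral on the right is at most $\cI_1+d/L$. The left side is at least $m_L/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Let $\mathcal E$ denote the quantity in parentheses in the statement. Fix a cutoff $0\le\chi\le1$ on $[0,\infty)$ that is the square of a smooth function, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Put $\chi_L=\chi(H/L)$ and $h=\chi_Lg$. Then $h$ is supported in $\{|v|\le2\sqrt L\}$, and
\begin{equation}\label{eq:cut}
 \int\theta|\nabla_vh|^ph^{1-p}\ud\muT\le C\cI_p^p+CL^{-p/2}m_L,\qquad
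 |\Pi_v(vh)|\le\Pi_v|\nabla_vg|+C\,\Pi_v(g\mathbf 1_{H\ge L}).
\end{equation}
The second bound uses $\Pi_v(vh)=\Pi_v\nabla_vh$.

Let $f(t,x)$ be smooth, with $|f|\le1$ and $\int f(t,\cdot)\ud\mu_x=0$ for all $t$. Let $0<\lambda\le1$. By Hoeffding's lemma, $\log\int\e^{\lambda f}\ud\pi_\tau\le\lambda^2/2$. For each $\tau$, Lemma~\ref{lem:field} applied to $\Psi_\tau$ and $\lambda f$ gives $\psi$ and $G$ with
\begin{equation}\label{eq:pointwise}
 \lambda f-\lambda^2\le\nabla\Psi_\tau\cdot\nabla\psi+\log\det G .
\end{equation}

Let $\psi_n$ be standard mollifications of $\psi$. Then $\nabla\psi_n\to\nabla\psi$ boundedly almost everywhere. The singular part of the distributional Hessian of $\psi$ is negative semidefinite. Hence $\nabla^2\psi_n$ is bounded above by the mollification of $\Id-G$, which converges to $\Id-G$ in $L^1_{\rm loc}$.

Use the compactly supported test function $\theta\chi_L\,\tv\cdot\nabla\psi_n$ in \eqref{eq:weak} for the pair $(g,W)$. Its $v$-gradient is bounded by a universal constant. By \eqref{eq:virial} and $\La\chi_L=0$, letting $n\to\infty$ gives
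\[
 \int\theta h\,\nabla\Psi_\tau\cdot\nabla\psi\ud\pi_\tau\ud\kappa
 \le\int\theta h\,\tv\cdot(\Id-G)\tv\ud\pi_\tau\ud\kappa+C\mathcal R_\tau,
\]
where
\[
 \mathcal R_\tau=\int\Bigl[\theta\,\Pi_v|W|+|\theta'|\,\Pi_vg+\bigl(|\theta'|+\theta|t-\tau|\bigr)|\Pi_v(vh)|\Bigr]\ud\pi_\tau .
\]
Combine this with \eqref{eq:pointwise}, and apply Lemma~\ref{lem:stress} with $R=2\sqrt L$ at almost every $(t,x)$:
\[
 \int\theta h(\lambda f-\lambda^2)\ud\pi_\tau\ud\kappa
 \le C\int\theta\Bigl(L^{1-p/2}|\nabla_vh|^ph^{1-p}+\frac dLh\Bigr)\ud\pi_\tau\ud\kappa+C\mathcal R_\tau .
\]
This inequality no longer involves $\psi$. Integrate it over $\tau\in\RR$ and divide by $T$. By \eqref{eq:cut} and Lemma~\ref{lem:energy}, the right side becomes at most $C\mathcal E$. Since $\int(g-\theta h)\ud\muT\le m_L+2/T$, we conclude that
\[
 \lambda\int fg\ud\muT\le\lambda^2+C\mathcal E .
\]

Let $q=\Pi_vg$. Take $f=f_1-\int f_1\ud\mu_x$, where $f_1\in C_c^\infty$ has values in $[0,1]$ and approximates $\mathbf 1_{\{q>1\}}$. In the limit, $\lambda\TV_T(q)\le\lambda^2+C\mathcal E$ for all $\lambda\in(0,1]$. Hence $\TV_T(q)^2\le C\mathcal E$. Finally, (F1) gives $\TV_T(g)\le\TV_T(q)+\min\{1,C\cI_1\}$, which completes the proof.
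\end{proof}

\subsection{The sharp order}

\begin{theorem}\label{thm:main}
There are universal constants $c,C,T_0>0$ such that, for all $d\ge1$, $T\ge T_0$ and $p,r\in[1,\infty]$,
\[
 c\,d^{-\varsigma}\le\mathfrak h_{p,r}(d,T)\le C\,d^{-\varsigma},\qquad
 \varsigma=\begin{cases}\frac1p-\frac12,&\text{if }p<2\text{ and }\frac1p+\frac1r>1,\\ 0,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
For the upper bound, take $U=|x|^2/2$, $g=\e^{x_1-1/2}$ and $W=(g,0,\dots,0)$. This pair is admissible, with $\cI_p=0$, $\cJ_r=1$ and $\TV_T(g)>0.38$. It settles the case $\varsigma=0$, and also the dimensions $d<d_0$. In the remaining cases, use Theorem~\ref{thm:example}, regarding the stationary pair as a constant path.

For the lower bound, let $\nabla^2U\succeq\Id$ and $\TV_T(g)\ge1/3$. If $1/p+1/r\le1$, then $\int|W\cdot\nabla_v\log g|\ud\muT\le\cI_p\cJ_r$. The Poincar\'e inequality holds with constant $1$ by uniform convexity. For large $T_0$, Theorem~\ref{thm:flux} thus gives $\cI_p+\cJ_r\ge c$.

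In the other cases, apply Theorem~\ref{thm:matching} with the exponent $\bar p=\min\{p,2\}$, and with $L$ equal to a large universal multiple of $d$. For large $T_0$, it gives
\[
 d^{\,1-\bar p/2}\,\cI_{\bar p}^{\bar p}+\cI_1+\cJ_1\ge c .
\]
Therefore $\cI_p+\cJ_r\ge c\,d^{\,1/2-1/\bar p}$, as claimed.
\end{proof}

\end{document}
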